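# Open-pit mine scheduling is hard to approximate with two time periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Open-pit production schedules within a few percent of optimal are routinely obtained by rounding a linear relaxation. We ask whether arbitrary accuracy can be guaranteed in polynomial time when the precedences come from a three-dimensional block model. We show that it cannot, unless every problem in NP has subexponential algorithms. Under the Exponential Time Hypothesis, some fixed accuracy is already out of reach. The result holds for a box of cubic blocks with circular 45-degree slope cones, one constant capacity, any fixed positive discount rate and any fixed horizon of at least two periods. It persists when the algorithm may exceed the capacity by a small constant fraction. In the hard instances, ore blocks have equal tonnage and profits between 1 and 2, while waste has no cost and uses no capacity. The proof encodes a probabilistically checkable proof in the walls of two nested pits.

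**Keywords:** open pit mining, production scheduling, hardness of approximation.

## 1 Introduction

A long-term mine plan assigns blocks of rock to periods so as to maximize net present value. Its integer programming model goes back to Johnson [13]. We study the version with one resource, which Chicoisne, Espinoza, Goycoolea, Moreno and Rubio [8] call C-PIT-1. It has four ingredients.

1. *Blocks.* The $n$ blocks are the integer points $(x,y,z)$ of a box, where $z$ is depth.

2. *Slopes.* Block $b$ precedes a different block $b'$ if
$$z_{b'}-z_b\ \ge\ \sqrt{(x_{b'}-x_b)^2+(y_{b'}-y_b)^2}.\tag{1}$$
A *pit* is a set of blocks containing all predecessors of its members.

3. *Economic data.* Block $b$ has profit $p_b$ and uses $q_b$ units of the resource. The capacity per period is $c$, the horizon is $T$, and the discount rate is $\alpha$. We write $\beta=1/(1+\alpha)$.

4. *Schedules.* A schedule is a sequence of pits $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_T$. Its value is
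$$\sum_{t=1}^T\beta^t\,p(P_t\setminus P_{t-1})=\sum_{t=1}^T\gamma_t\,p(P_t),\tag{2}$$
where $\gamma_t=\beta^t-\beta^{t+1}$ for $t<T$ and $\gamma_T=\beta^T$. It is *$\varepsilon$-feasible* if $q(P_t\setminus P_{t-1})\le(1+\varepsilon)c$ for all $t$, and *feasible* if this holds with $\varepsilon=0$. The best feasible value is OPT.

Chicoisne et al. show that the linear relaxation splits into single-period problems whose optimal solutions are nested. Rounding and local search then give nearly optimal schedules for mines with millions of blocks. Bienstock and Zuckerberg [5] solve more general relaxations, and Rivera Letelier et al. [18] obtain small gaps in richer models. It is natural to suspect that the geometry of a mine is responsible, and that it can be exploited to guarantee any desired accuracy.

Earlier theory does not decide this. Kolliopoulos and Steiner [16] give an approximation scheme for one period and two-dimensional partial orders. Carrasco et al. [7] prove a guarantee for discounted project scheduling, but their method solves an integer program. With arbitrary precedences, a single period already contains the densest $k$-subgraph problem, for which Khot [15], Manurangsi [17] and the recent preprint [20] give inapproximability results.

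Those results do not transfer to (1) by the usual encoding. Suppose that the vertices of a graph are incomparable blocks, and that each edge is a block preceded by its two ends and by no other vertex. The edges then join neighbouring cells of an additively weighted Voronoi diagram, so the graph is planar.

There is also a purely numerical obstacle. With two periods, one can place the weights of a Partition instance above a single valuable block. Such examples exploit an exact capacity and say little about mine planning. We exclude them by using equal ore tonnages and by granting the algorithm extra capacity.

Call an instance *plain* if every block is either *waste*, with $p_b=q_b=0$, or *ore*, with $q_b=1$ and $1\le p_b\le2$. The resource is thus a processing capacity, as in the single-constraint experiments of [8]. An *$\varepsilon$-algorithm* is a deterministic algorithm that returns, for every plain instance, an $\varepsilon$-feasible schedule of value at least $(1-\varepsilon)\mathrm{OPT}$.

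**Theorem 1.1.** *Fix $T\ge2$ and a rational $\alpha>0$.*

*(a) If a polynomial-time $\varepsilon$-algorithm exists for every $\varepsilon>0$, then $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*

*(b) Under the Exponential Time Hypothesis (ETH), for every $C\ge1$ there is an $\varepsilon>0$ such that no $\varepsilon$-algorithm runs in time $2^{O((\log n)^C)}$.*

To our knowledge, this is the first inapproximability result for three-dimensional block models that tolerates extra capacity. Its source is that two nested pits have two walls, which can meet, separate and meet again. Where they are apart, the walls can join two rows of blocks by two different order-preserving matchings. We show that a bounded number of these matchings can carry a hard problem, although the only constraints available are precedences and global capacities.

Section 2 constructs this problem and places it in a block model. Section 3 assigns profits and proves Theorem 1.1. Section 4 discusses the limits of the result.

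## 2 Methodology

We reduce from 2-colouring a 3-uniform hypergraph $\mathcal H$ on $\nu$ vertices so that no edge is monochromatic. This problem is NP-complete [19]. Under ETH it has no $2^{o(\nu)}$ algorithm, by sparsification [11] and the standard linear-size reduction from 3-SAT.

Fix an integer $d\ge1$. Constants may depend on $d$, we assume $\nu$ is large, and $o(1)$ refers to $\nu\to\infty$. Every construction takes time $2^{O(\nu^{2/d})}$.

A set of arcs on a linearly ordered set is *monotone* if it is the graph of a strictly increasing partial function. A union of $k$ such sets is *$k$-monotone*. The *degree* of a map between vector spaces over $\mathbb F_2$ is the largest polynomial degree of its coordinates. We use two published results.

**Fact A** (Bourgain and Yehudayoff [6]). *There are absolute constants $k_0$ and $c_0>0$ such that, for every large $r$, one can construct in time polynomial in $r$ a $k_0$-monotone digraph on $[r]=\{1,\dots,r\}$ in which at least $c_0|S|$ arcs leave every set $S$ with $|S|\le r/2$.*

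**Fact B** (Alon et al. [1]; see also [4]). *For all $D$ and $\zeta_1>0$ there is a $\zeta_2>0$ with the following property, for every $m$. If $f:\mathbb F_2^m\to\mathbb F_2$ satisfies*
$$\sum_{I\subseteq[D+1]}f\Big(v_0+\sum_{i\in I}v_i\Big)=0\tag{3}$$
*for all but a $\zeta_2$ fraction of the tuples $(v_0,\dots,v_{D+1})$, then $f$ differs from a function of degree at most $D$ on at most a $\zeta_1$ fraction of the points.*

Recall also that a function of degree at most $D$ satisfies (3) for every tuple. If it is not identically zero, it is nonzero on at least a $2^{-D}$ fraction of the points.

### 2.1 A verifier with monotone, pairwise independent queries

We first build a randomized test of colourability. Monotone queries will let us place it in a mine. Pairwise independent queries will let us express it through precedences and one cardinality constraint.

The use of quasi-random queries for cardinality-constrained problems is due to Feige [10] and Khot [15]. Tensor encodings and self-correction are standard tools [2]. We also use the cyclic symmetry of punctured Reed–Muller codes, which appears in the context of testing in [3].

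#### 2.1.1 Two polynomial equations

Let $h=\lceil\nu^{1/d}\rceil$ and $a=3d$. Identify the vertices with elements of $[h]^d$, and each edge, in some order, with an element of $[h]^a$. Let $K$ be the field with $2^m$ elements, where $m=2h^2+2ah+2$, and fix a basis over $\mathbb F_2$. Multiplication in $K$ is bilinear and squaring is linear. Write $y_*$ for the last coordinate of $y\in K$.

**Lemma 2.1.** *One can construct maps $L_1,\dots,L_5:K\to(K^*)^a$ of degree at most 2, independent of $y_*$, and functions $C_1,C_2:K\times\mathbb F_2^5\to\mathbb F_2$ of degree at most $2a$, such that the equations*
$$C_l\big(y,\Phi(L_1(y)),\dots,\Phi(L_5(y))\big)=0\qquad(l=1,2)\tag{4}$$
*have the following properties. If $\mathcal H$ is 2-colourable, some $\mathbb F_2$-multilinear $\Phi:K^a\to\mathbb F_2$ satisfies (4) for all $y$. If any function $\Phi$ satisfies (4) for all $y\ne0$, then $\mathcal H$ is 2-colourable.*

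*Proof.* Read the first $2ah$ coordinates of $y$ as vectors $x_1,\dots,x_a,x'_1,\dots,x'_a\in\mathbb F_2^h$. Choose linear injections $\iota_1,\iota_2:\mathbb F_2\times\mathbb F_2^{h\times h}\to K$ with independent images, and put $[M]_l=\iota_l(1,M)\neq0$. Define
$$L_i(y)=\big([\operatorname{diag}x_{(i-1)d+1}]_1,\dots,[\operatorname{diag}x_{id}]_1,[0]_1,\dots,[0]_1\big)\quad(i=1,2,3),$$
$$L_4(y)=\big([x_j(x'_j)^{\mathsf T}]_2\big)_{j\le a},\qquad L_5(y)=\big([\operatorname{diag}x_j]_2\big)_{j\le a}.$$
Let $o_i(y)$ be the product of the coordinate sums of $x_{(i-1)d+1},\dots,x_{id}$. Set $C_2(y,U)=U_5$ and
$$C_1(y,U)=U_4+\Big(\sum_{\text{edges }u}\ \prod_{j\le a}x'_j[u_j]\Big)\Big(U_1U_2U_3+\prod_{i\le3}(U_i+o_i(y))\Big).$$

Let $\chi:[h]^d\to\mathbb F_2$ be a proper colouring. Consider two functions of $a$ matrices:
$$\Phi_1=\sum_{v\in[h]^d}\chi(v)\prod_{j\le d}M_j[v_j,v_j],\qquad \Phi_2=\sum_{u,u'}\prod_{j\le a}M_j[u_j,u'_j].$$
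Here $u$ ranges over all monochromatic ordered triples and $u'$ over the edges. Both functions are affine in each matrix. Homogenize each $\Phi_l$, compose it in every argument with a linear map that inverts $\iota_l$ and kills the other image, and add the results. This gives a multilinear $\Phi$ with $\Phi([M_1]_l,\dots,[M_a]_l)=\Phi_l(M_1,\dots,M_a)$.

Substitute $U_i=\Phi(L_i(y))$. The last factor of $C_1$ becomes $\sum_u\prod_jx_j[u_j]$, summed over monochromatic triples, so $C_1=0$. Also $C_2=0$, since diagonal matrices select the terms with $u=u'$, and there are none.

Conversely, suppose that $\Phi$ satisfies (4) for $y\neq0$. Colour $v$ by the value of $\Phi(L_1(y))$ when $x_1,\dots,x_d$ are the unit vectors indexed by $v$. For an edge $u$, let $x_j=x'_j$ be the $u_j$-th unit vector. Then $L_4(y)=L_5(y)$, so $U_4=0$. The sum over edges and each $o_i$ equal 1. Hence $C_1=0$ says that the colours $U_1,U_2,U_3$ are not all equal. ∎

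#### 2.1.2 Identities that can be checked at random points

The points $L_i(y)$ form a tiny part of $K^a$. We replace (4) by identities in which every table is read through a permutation.

Let $W=K\times K^a$, with coordinatewise multiplication, and let $X=(K^*)^{a+1}$ be its group of units. Fix a generator $g$ of $K^*$ and a linear map $\tau:K\to\mathbb F_2$ with $\tau(1)=1$. Let $z^{(j)}$ denote $z\in K^a$ with its $j$-th entry squared.

For tables $F_0,F_{ij}:W\to\mathbb F_2$, where $i\le5$ and $j\le a$, put
$$E_i(y,z)=F_0(y,L_i(y)z)+\sum_{j\le a}\big(F_{ij}(y,z)+F_{ij}(y,z^{(j)})\big).$$
The identities are
$$F_0(gy,z)+F_0(y,z)=0,\qquad \tau(z_1)\cdots\tau(z_a)\,C_l(y,E_1,\dots,E_5)=0\quad(l=1,2).\tag{5}$$

**Lemma 2.2.** *If $\mathcal H$ is 2-colourable, there are tables of degree at most $D=3a$, independent of $y_*$, that satisfy (5) on $W$. If any tables satisfy (5) on $W$, then $\mathcal H$ is 2-colourable.*

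*Proof.* The linear map $z\mapsto z+\tau(z)$ on $K$ vanishes on $\mathbb F_2$, the kernel of $z\mapsto z+z^2$. So some linear $\rho:K\to K$ satisfies $\rho(z+z^2)=z+\tau(z)$. Take $\Phi$ from Lemma 2.1, write $L_i(y)=(\ell_1,\dots,\ell_a)$, and define $F_0(y,z)=\Phi(z)$ and
$$F_{ij}(y,z)=\Phi\big(\ell_1\tau(z_1),\dots,\ell_{j-1}\tau(z_{j-1}),\ \ell_j\rho(z_j),\ \ell_{j+1}z_{j+1},\dots,\ell_az_a\big).$$
Each argument has degree at most 3. The sum $F_{ij}(y,z)+F_{ij}(y,z^{(j)})$ is the same expression with $j$-th argument $\ell_jz_j+\ell_j\tau(z_j)$. The sum over $j$ therefore telescopes, giving
$$E_i=\tau(z_1)\cdots\tau(z_a)\,\Phi(L_i(y)).$$
Thus (4) implies (5).

Conversely, the first identity gives $F_0(y,z)=F_0(1,z)$ for $y\ne0$. At $z=(1,\dots,1)$ the terms $F_{ij}$ cancel, and the other identities become (4) for $\Phi=F_0(1,\cdot)$. ∎

#### 2.1.3 Assembling the verifier

A *proof* consists of $5a+1$ tables $X\to\{0,1\}$.

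**Proposition 2.3.** *There are constants $Q$, $k_1$ and $\zeta\in(0,1)$ for which one can construct the following verifier. It draws $\omega=(r,\xi)$ uniformly from $\Omega=R\times X$, where $R$ and $X$ are linearly ordered and $\Omega$ is ordered lexicographically. For $i\le Q$ it reads a predetermined table $f_{(i)}$ at a position $\phi_i(\omega)$. It then applies a predicate $V_\omega:\{0,1\}^Q\to\{0,1\}$. Moreover:*

*(i) Each map $(r,\xi)\mapsto(r,\phi_i(r,\xi))$ is a $k_1$-monotone permutation of $\Omega$.*

*(ii) For $i\ne j$, the pair $(\phi_i,\phi_j)$ is within $o(1)$ of uniform on $X^2$ in total variation.*

*(iii) If $\mathcal H$ is 2-colourable, some proof whose tables all have mean $\frac12+o(1)$ is always accepted.*

*(iv) Otherwise every proof is rejected with probability at least $\zeta$.*

*Proof.* For each table $F$ of Lemma 2.2, the proof is meant to store $F+y_*$. The verifier removes this mask from every bit it reads. It picks $\xi\in X$ and makes two kinds of checks. Write $s_I=\sum_{i\in I}s_i$, with fresh uniform elements $s_0,\dots,s_{D+1}\in W$ for every sum below.

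- For each table $F$, it checks that $\sum_{I\subseteq[D+1]}F(\xi(s_0+s_I))=0$.
- It checks (5) at $\xi$, replacing each required value $F(\xi')$ by $\sum_{\emptyset\ne I\subseteq[D+1]}F(\xi'(1+s_I))$.

Every query is a unit determined by $\xi$, times a multiplier $s_0+s_I$ or $1+s_I$. Distinct queries involve distinct nonempty sets of the random elements. Given $\xi$, they are therefore pairwise independent and uniform on $W$.

Let $R$ be the set of choices of the random elements for which all multipliers lie in $X$. It contains a $1-o(1)$ fraction of all choices, so restricting to $R$ gives (ii). Note that $|\Omega|=2^{O(m)}$.

For (i), order $R$ arbitrarily, order $K^*$ by discrete logarithm, and order $X$ lexicographically. In logarithms, each query acts on each coordinate as
$$t\mapsto et+b\pmod{2^m-1},$$
where $e\in\{1,2\}$ is fixed and $b\in[0,2^m-1)$ depends only on $r$ and earlier coordinates. The modulus is odd, so the map is a permutation. Partition $\Omega$ by the vector of quotients $\lfloor(et+b)/(2^m-1)\rfloor\in\{0,1,2\}$. The images of two points in one class first differ in the same coordinate as the points do, and in the same direction. Thus $k_1=3^{a+1}$ suffices.

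For (iii), the tables of Lemma 2.2 pass every check by (3). They do not depend on $y_*$, so their masked versions are exactly balanced on $W$. Finally, $|X|/|W|=1-o(1)$.

For (iv), let $D'=6aD+a$ and $\zeta_1=2^{-D'}/(4Q)$. Take $\zeta_2$ from Fact B, and put $\zeta=\min\{\zeta_2/2,\,2^{-D'}/4\}$. Suppose a proof is rejected with probability below $\zeta$. Unmask its tables, extend them by zero to $W$, and drop the restriction to $R$. The rejection probability stays below $\zeta+o(1)$.

By Fact B, each table is $\zeta_1$-close to a polynomial of degree at most $D$. All queries agree with these polynomials with probability at least $1-Q\zeta_1$. By (3), the polynomials then violate (5) on at most a fraction $\zeta+Q\zeta_1+o(1)<2^{-D'}$ of $W$. The left sides of (5) have degree at most $D'$, so they vanish identically. Lemma 2.2 shows that $\mathcal H$ is 2-colourable. ∎

### 2.2 From the verifier to a closure problem

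A vertex set of a digraph is *closed* if no arc leaves it. Maximum closure cannot express an arbitrary predicate, but it can once a large multiple of $\sum_{i<j}x_ix_j$ is added. By pairwise independence, the average of this added term depends only on the table means, which a cardinality constraint controls. The local gadget below is of a kind familiar from graph-cut methods [12].

**Proposition 2.4.** *There are constants $k$ and $\delta>0$ for which one can construct an even $N$, a $k$-monotone digraph on $[N]$, rational weights $w(i)\in[0,1]$ and a threshold $\theta\in[0,N]$ such that:*

*(a) If $\mathcal H$ is 2-colourable, some closed set $S$ has $|S|=N/2$ and $w(S)\ge\theta$.*

*(b) Otherwise, every set $S$ with $|S|\le(\frac12+\delta)N$ and at most $\delta N$ leaving arcs has $w(S)<\theta-\delta N$.*

*Proof.* **The gadget.** Expand $V_\omega(x)=\sum_{I\subseteq[Q]}v_I\prod_{i\in I}x_i$ over the reals, so that $|v_I|\le2^Q$. For $1\le s<|I|$, let $c_{I,s}=2^Q+v_I$ if $s=|I|-1$, and $c_{I,s}=2^Q$ otherwise. These numbers are nonnegative.

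Write $x(I)=\sum_{i\in I}x_i$ and $\Lambda=2^{2Q-2}$. For binary $x$ we have $\binom{x(I)}2=\sum_{s\ge1}(x(I)-s)_+$ and $\prod_{i\in I}x_i=(x(I)-|I|+1)_+$. Hence
$$V_\omega(x)-V_\omega(0)+\Lambda\sum_{i<j}x_ix_j=\sum_iv_{\{i\}}x_i+\sum_{I,s}c_{I,s}(x(I)-s)_+.\tag{6}$$

Create input vertices $x_i$ of weight $v_{\{i\}}$. For each pair $(I,s)$, add a switch vertex of weight $c_{I,s}(|I|-s)$. For each $i\in I$, add a vertex of weight $-c_{I,s}$ that receives arcs from the switch and from $x_i$, and raise the weight of $x_i$ by $c_{I,s}$.

Given the inputs, the best contribution of $(I,s)$ is $0$ without the switch and $c_{I,s}(x(I)-s)$ with it. So the best closed set with inputs $x$ has weight (6). Only the weights of the gadget depend on $\omega$.

**The digraph.** Its vertices form *layers*, each a copy of $\Omega$.

- Each table has a layer. For each $\xi$, put the expander of Fact A on $R\times\{\xi\}$, with arcs in both directions.
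- Each gadget vertex has a layer, and each $\omega$ has its gadget across these layers. Input $x_i$ at $\omega=(r,\xi)$ is joined in both directions to $(r,\phi_i(\omega))$ in the layer of $f_{(i)}$.
- Let $\ell$ be the number of layers so far, and fix an even $M\ge4\Lambda Q(\ell+1)/\zeta$. Add $M$ copies of each input layer, joining each copied vertex to its original in both directions.
- Add $\ell+2$ layers of isolated vertices.

Vertices outside the gadgets have weight zero, and $N=(QM+2\ell+2)|\Omega|$. Order the vertices layer by layer. By Fact A and Proposition 2.3(i), the digraph is $k$-monotone for a constant $k$. Put
$$\theta_0=1-\mathbb E\,V_\omega(0)+\frac\Lambda4\binom Q2.$$

**If $\mathcal H$ is 2-colourable.** Select table, input and copy vertices according to the proof in Proposition 2.3(iii), and complete each gadget optimally. This set is closed. By (6) and pairwise independence, its weight is $(\theta_0+o(1))|\Omega|$. The copies contribute $(QM/2+o(1))|\Omega|$ vertices, and the first $\ell$ layers contribute between $0$ and $\ell|\Omega|$. Isolated vertices can therefore bring the size to exactly $N/2$.

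**If it is not.** Let $S$ satisfy the hypotheses of (b). Define each table at $\xi$ by the majority of the indicator of $S$ on $R\times\{\xi\}$. By expansion, only $O(\delta|\Omega|)$ table vertices disagree with their majority.

The query maps are permutations. So for all but an $O(\delta)$ fraction of the $\omega$, the gadget is closed, and every input $x_i$ and all its copies equal $f_{(i)}(\phi_i(\omega))$. Let $\mu_i$ be the mean of $f_{(i)}$, and let $\bar\mu$ be the average of the $\mu_i$. Counting the copies in $S$ gives
$$\bar\mu\le\frac12+\frac{\ell+1}{QM}+O(\delta).$$
Consequently,
$$\Lambda\sum_{i<j}\mu_i\mu_j\le\Lambda\binom Q2\bar\mu^2\le\frac\Lambda4\binom Q2+\frac\zeta4+O(\delta).$$
The weights are bounded. By (6) and parts (ii) and (iv) of Proposition 2.3, the weight of $S$ is at most $(\theta_0-\zeta/2)|\Omega|$ when $\delta$ is small enough.

**Normalization.** Let the constant $C$ exceed $|\theta_0|+1$ and all absolute weights. Replace each weight $w$ by $(w+C)/(2C)$, and set
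$$\theta=\frac N4+\frac{(\theta_0-\zeta/4)|\Omega|}{2C}.$$
Then (a) holds. In case (b) we get $w(S)\le\theta+\delta N/2-\zeta|\Omega|/(8C)$, which is below $\theta-\delta N$ for small $\delta$. ∎

### 2.3 From the closure problem to a block model

Let $\pi_1,\dots,\pi_k$ be the increasing partial functions that make up the digraph. Vertex $i$ will be represented by *junction* blocks $J_{0,i},\dots,J_{k,i}$. A row of blocks $A_j$ above the junctions joins rows $J_{j-1}$ and $J_j$ according to $\pi_j$. A row $B_j$ below joins them according to the identity.

Replacing a vertex by a path with one step per matching adapts Kannan's unraveling [14], which was applied to monotone expanders in [9]. To realize it with the cones (1), we use a discrete version of the potentials of quadratic optimal transport on a line.

**Lemma 2.5.** *Let $t,b:[N]\to2\mathbb Z$ be strictly increasing, and let $\sigma=(t+b)/2$. There are integer functions $f,f^-,f^+$ on $[N]$ such that both*
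$$f(i)-f^-(i')-(\sigma(i)-t(i'))^2\qquad\text{and}\qquad f^+(i')-f(i)-(b(i')-\sigma(i))^2$$
*equal $1$ when $i=i'$ and are at most $-1$ otherwise.*

*Proof.* Put $\Delta_i=\sigma(i+1)-\sigma(i)\ge2$ and $f(1)=0$. Define
$$f(i+1)-f(i)=\Delta_i\big(\sigma(i)+\sigma(i+1)-t(i)-t(i+1)\big),$$
$$f^\pm(i)=f(i)\pm\big(1+(\sigma(i)-t(i))^2\big).$$
Both expressions equal 1 at $i=i'$. When $i$ increases by one, they change by
$$\Delta_i\big(2t(i')-t(i)-t(i+1)\big)\qquad\text{and}\qquad\Delta_i\big(2b(i')-b(i)-b(i+1)\big).$$
These changes are at least 4 for $i<i'$ and at most $-4$ for $i\ge i'$. ∎

We also need a *cap* $O$, a *gate* $G$ and a *prize* $Z$, which are sets of blocks of sizes
$$|O|=(k+\tfrac52)N,\qquad|G|=(k+2)N,\qquad|Z|=N.$$

**Proposition 2.6.** *In time polynomial in $N$ one can find distinct lattice points $J_{j,i}$ $(0\le j\le k)$ and $A_{j,i},B_{j,i}$ $(1\le j\le k)$, for $i\in[N]$, together with sets $O,G,Z$, such that all coordinates are polynomially bounded and the following hold among these points.*

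*(a) Every point of $O$ precedes every point outside $O$.*

*(b) The predecessors of an $A$-point lie in $O$. Those of a point of $G$ lie in $O\cup G$.*

*(c) Outside $O$, the predecessors of $J_{j,i}$ are exactly $A_{j,i}$ and $A_{j+1,\pi_{j+1}(i)}$, whenever these are defined.*

*(d) The point $B_{j,i}$ is preceded by all of $G$, by no other $B$-point, and by exactly two junctions, $J_{j-1,i}$ and $J_{j,i}$.*

*(e) Each point of $Z$ is preceded by all of $G$ and all $A$-points, and by no junction or $B$-point.*

*Proof.* **Positions along the rows.** Let $e=2(N+1)$ and $t(i)=ei$. For $1\le j\le k$, set
$$t_j(i)=e\,\pi_j(i')+2(i-i'),$$
where $i'$ is the largest element of the domain of $\pi_j$ not exceeding $i$. If there is none, take $i'=\pi_j(i')=0$. Then $t_j$ is strictly increasing and extends $t\circ\pi_j$. Put $t_{k+1}=t$ and
$$b_0=(k+2)t,\qquad b_{j+1}=b_j+t_{j+1}-t\quad(0\le j\le k).$$
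All these functions take even values, and the increments of $b_j$ are at least $(k+2-j)e>0$. Define
$$\sigma_j=\frac{t+b_{j+1}}2=\frac{t_{j+1}+b_j}2.\tag{7}$$

**Coordinates.** Each row point receives five integers $U,V,s,u,v$. The first three are:

| Point | $U$ | $V$ | $s$ |
|---|---|---|---|
| $A_{j,i}$ | $j-1$ | $-j$ | $t(i)$ |
| $J_{j,i}$ | $j$ | $-j$ | $\sigma_j(i)$ |
| $B_{j,i}$ | $j$ | $1-j$ | $b_j(i)$ |

For each $0\le j\le k$, equation (7) lets us apply Lemma 2.5 twice. We ignore points that do not exist.

- Using $(t,b_{j+1})$, give $A_{j,i}$, $J_{j,i}$, $B_{j+1,i}$ the $v$-values $f^-(i)$, $f(i)$, $f^+(i)$.
- Using $(t_{j+1},b_j)$, give $A_{j+1,\pi_{j+1}(i)}$, $J_{j,i}$, $B_{j,i}$ the $u$-values $f^-(i)$, $f(i)$, $f^+(i)$. Give the remaining points of $A_{j+1}$ the $u$-value $1+\max f$.

Choose an integer $H$, polynomial in $N$, that bounds $|O|$ and all $|s|,|u|,|v|$. Let $\lambda=100H$ and $L=\lambda^2$. With $\bar u=UL+u$ and $\bar v=VL+v$, place the point at
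$$(x,y,z)=(2\lambda s,\ \bar u-\bar v,\ \bar u+\bar v).$$

**Precedences between rows.** Write $\Delta$ for a coordinate of a second point minus that of a first. By (1), the first precedes the second exactly when
$$\Delta\bar u\ge0,\qquad\Delta\bar v\ge0,\qquad\Delta\bar u\,\Delta\bar v\ge L(\Delta s)^2.$$
Since $|\Delta u\,\Delta v|\le4H^2<L$, we obtain three rules.

- If $\Delta U<0$ or $\Delta V<0$, there is no precedence.
- Within one row there is no precedence, because $\Delta s\ne0$.
- If $(\Delta U,\Delta V)=(1,0)$, precedence holds when $\Delta v-(\Delta s)^2\ge1$ and fails when this number is at most $-1$. The case $(0,1)$ is symmetric, with $u$ in place of $v$.

By the first two rules, no row point precedes an $A$-point, and only rows $A_j$ and $A_{j+1}$ can precede $J_j$. Among junctions and $B$-points, only rows $J_{j-1}$ and $J_j$ can precede $B_j$. In these remaining cases, the third rule and Lemma 2.5 give exactly the precedences in (c) and (d).

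**Cap, gate and prize.** Let $Y=10(2k+1)^2L$. In the column $(x,y)=(Y,0)$, place $O$, $G$ and $Z$ as runs of consecutive points starting at depths $-2Y$, $-Y+L/2$ and $Y-L/2$. Each run has length at most $L/10$.

Every row point has $|x|\le L/50$ and $|y|\le(2k+1)L$, so its horizontal distance from this column is within $L/10$ of $Y$. The depths of the $A$-, $J$- and $B$-points are within $L/10$ of $-L$, $0$ and $L$. The three errors add up to less than $L/2$. It therefore suffices to compare the following nominal depth differences with $Y$:

| | $A$ | $J$ | $B$ |
|---|---|---|---|
| from $G$ down to the row | $Y-3L/2$ | $Y-L/2$ | $Y+L/2$ |
| from the row down to $Z$ | $Y+L/2$ | $Y-L/2$ | $Y-3L/2$ |

From $O$ down to any row the nominal difference is at least $2Y-L$. Within the column, $O$ precedes $G$ and $G$ precedes $Z$. This proves (a)–(e). ∎

## 3 The Hard Instances and Results

Take a box containing the points of Proposition 2.6, with one further level on top. It has $N^{O(1)}$ blocks. The constructed points are ore and all other blocks are waste. The capacity is $c=(2k+3)N$.

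An ore block has profit $1+p'$. For a small rational constant $\eta>0$, the *premium* $p'$ is:

| Block | in $Z$ | $B_{j,i}$ | $J_{j,i}$ | other ore |
|---|---|---|---|---|
| $p'$ | $1$ | $\eta$ | $\eta^2+\eta^3w(i)$ | $0$ |

This instance is plain, and $p=q+p'$ if we put $p'=0$ on waste. Let $p_{\rm all}$ be the total profit, and define
$$v_1=(k+1)(\eta^2N/2+\eta^3\theta),\qquad v_2=N+\eta kN/2+v_1,$$
$$\Theta=\gamma_1(c+v_1)+\gamma_2(2c+v_2)+\sum_{t\ge3}\gamma_t\,p_{\rm all}.$$

### 3.1 Colourable hypergraphs

**Proposition 3.1.** *If $\mathcal H$ is 2-colourable, then $\mathrm{OPT}\ge\Theta$.*

*Proof.* Take $S$ from Proposition 2.4(a). In period 1, extract $O$ and all $A_{j,i}$ and $J_{j,i}$ with $i\in S$. In period 2, extract $G$, $Z$, the other $A$-blocks and all $B_{j,i}$ with $i\in S$. Each period uses exactly $c$ units. If $T\ge3$, extract the remaining $(2k+1)N/2$ ore blocks in period 3.

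Since $S$ is closed, Proposition 2.6 shows that all precedences among ore blocks are respected. Extract each waste block when it is first required, which gives pits because (1) is transitive. By (2), the value is at least $\Theta$. ∎

### 3.2 Non-colourable hypergraphs

The second pit of a good schedule must make the junction rows nearly agree. The first pit can then collect those junctions only if they form a nearly closed set.

Put $\kappa=\gamma_1/\gamma_2$, which is $\alpha$ if $T=2$ and $1+\alpha$ otherwise. In this subsection, constants in $O(\cdot)$ depend only on $k$ and $\alpha$.

**Proposition 3.2.** *Let $\eta$ be small enough in terms of $k,\delta,\alpha$, and put $E=\eta^4N$. If $\mathcal H$ is not 2-colourable, then all pits $P_1\subseteq P_2$ with $q(P_1)\le c+E$ and $q(P_2)\le2c+E$ satisfy*
$$\kappa\,p'(P_1)+p'(P_2)<\kappa v_1+v_2-E.\tag{8}$$

*Proof.* Suppose that (8) fails. Since $|O|+|G|=c+3N/2$, the pit $P_1$ contains no $B$-block and no block of $Z$. The pit $P_2$ meets $Z$, for otherwise the left side of (8) would be $O(\eta N)$. Hence $P_2$ contains $O$, $G$ and every $A$-block.

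**The second pit.** Let $n_J,n_B,n_Z$ count the junctions, $B$-blocks and prize blocks in $P_2$. Define
$$D_0=N-n_Z,\qquad D_1=kn_J-(k+1)n_B,$$
$$D_2=(2k+1)N/2+D_0+E-n_J-n_B.$$
Clearly $D_0\ge0$, and the bound on $q(P_2)$ says that $D_2\ge0$.

For each $i$, consider the path $J_{0,i},B_{1,i},J_{1,i},\dots,B_{k,i},J_{k,i}$. Let $S$ be the set of $i$ whose whole path lies in $P_2$. On a path that meets $P_2$, the pit contains fewer $B$-blocks than junctions. So empty and complete paths contribute zero to $D_1$, and every other path contributes at least one. Thus $D_1\ge0$, and at most $D_1$ paths are partly extracted.

Write $D=D_0+D_1+D_2$. Since $(2k+1)|S|\le n_J+n_B\le(2k+1)(|S|+D_1)$, we have
$$|S|=N/2+O(D+E).\tag{9}$$
The identity $(2k+1)n_B=k(n_J+n_B)-D_1$ gives
$$n_B=\frac{kN}2+\frac{k(D_0+E-D_2)-D_1}{2k+1},$$
and therefore
$$n_Z+\eta n_B\le N+\frac{\eta kN}2+E-\frac{\eta D}{2k+1}.\tag{10}$$

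**Comparing premiums.** By (9), the junctions in $P_2$ have total premium at most
$$v_1+(k+1)\eta^3(w(S)-\theta)+O(\eta^2(D+E)).$$
Let $D^*$ count the junctions $J_{j,i}$ with $i\in S$ that are missing from $P_1$. Then $p'(P_1)$ is at most the same bound minus $\eta^2D^*$. Combine these bounds with (10) and the failure of (8). For small $\eta$, we obtain
$$\frac{\eta D}{4k+2}+\kappa\eta^2D^*\le(1+\kappa)(k+1)\eta^3(w(S)-\theta)+3E.$$
The left side is nonnegative, and $w(S)-\theta\le N$. Hence
$$D=O(\eta^2N),\qquad D^*=O(\eta N),\qquad w(S)\ge\theta-O(\eta N).\tag{11}$$

**The first pit.** By (9) and (11), $P_1$ contains a junction, so it contains $O$. In row $A_j$, the junctions indexed by $S$ require exactly the blocks indexed by $S\cup\pi_j(S)$. Each missing junction excuses at most two of these blocks. Therefore
$$|O|+(2k+1)|S|+\sum_{j=1}^k|\pi_j(S)\setminus S|-3D^*\le c+E.$$
Since $c-|O|=(2k+1)N/2$, the sum is $O(\eta N)$. Each $\pi_j$ is injective, so this sum bounds the number of arcs leaving $S$.

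We have found a set of size $N/2+O(\eta^2N)$ with $O(\eta N)$ leaving arcs and weight at least $\theta-O(\eta N)$. For small $\eta$, this contradicts Proposition 2.4(b). ∎

### 3.3 Proof of Theorem 1.1

Fix $\eta$ as in Proposition 3.2. Both $c$ and $\Theta$ are $O(N)$. So there is an $\varepsilon>0$, depending only on $d$ and $\alpha$, with
$$2\varepsilon c\le\gamma_2E/2\qquad\text{and}\qquad\varepsilon\Theta\le\gamma_2E/2.$$
If $\mathcal H$ is not 2-colourable, then (2) and Proposition 3.2 show that every $\varepsilon$-feasible schedule has value less than
$$\Theta+2\varepsilon c-\gamma_2E\le(1-\varepsilon)\Theta.\tag{12}$$
If $\mathcal H$ is 2-colourable, an $\varepsilon$-algorithm returns value at least $(1-\varepsilon)\Theta$, by Proposition 3.1. Such an algorithm therefore decides colourability from a mine with $\log n=O(\nu^{2/d})$, constructed in time $2^{O(\nu^{2/d})}$.

Under the hypothesis of (a), this solves an NP-complete problem in time $2^{O(\nu^{2/d})}$ for every $d$, which gives the stated inclusion. For (b), choose $d>2C$. The total time is then $2^{O(\nu^{2C/d})}=2^{o(\nu)}$, contrary to ETH. ∎

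### 3.4 Additional observations

The proof of (12) uses only the bounds on $q(P_1)$ and $q(P_2)$. Theorem 1.1 therefore also holds when unused capacity carries over, as in the cumulative formulation MP of [8].

Once costs are allowed, even the decision whether to open the mine is hard.

**Corollary 3.3.** *Assume ETH, and fix $T\ge2$ and a rational $\alpha>0$. Consider instances that are plain except for one block of negative profit. There is an $\varepsilon>0$ such that no polynomial-time algorithm finds an $\varepsilon$-feasible schedule of positive value whenever $\mathrm{OPT}>0$.*

*Proof.* Take $d=3$, and give the waste block directly above $O$ the profit $-(1-\varepsilon/2)\Theta/\beta$. This block precedes all ore. If $\mathcal H$ is 2-colourable, then $\mathrm{OPT}\ge\varepsilon\Theta/2$.

Otherwise, suppose an $\varepsilon$-feasible schedule has positive value. Shift it earlier until the new block is extracted in period 1. Waste is free and the capacity is constant, so the schedule stays $\varepsilon$-feasible and its value stays positive. This contradicts (12). ∎

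## 4 Final Remarks

The relaxation of C-PIT-1 can be solved one period at a time. Under the assumptions of Theorem 1.1, no polynomial-time combination of rounding, cuts and local search turns it into an approximation scheme, even for two periods. An explanation of the small gaps seen in practice that extends to arbitrary accuracy must use more about a deposit than its dimension, its slopes and the range of its ore profits.

The result concerns the worst case, and its $\varepsilon$ is very small. It does not exclude a guarantee of one percent. The hard deposits consist of sparse ore in free waste, so we make no claim for a capacity to which every block contributes equally. The embedding also uses the curvature of the cone, and does not cover polyhedral slope patterns as written.

We do not know whether $\mathrm P\ne\mathrm{NP}$ alone excludes an approximation scheme. Theorem 1.1 leaves room for a scheme with running time $2^{(\log n)^{f(\varepsilon)}}$, and shows that under ETH the function $f$ would have to be unbounded.
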